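# A Short Correctness Proof for Safety Control with Preview Automaton

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the algorithm of Liu and Ozay for safety control of switched systems whose mode switches are announced in advance. Their main theorem says that the algorithm, if it terminates, returns the maximal winning set. We give a short, self-contained proof for arbitrary state and input sets, nonblocking set-valued dynamics, and possibly unbounded intervals of preview times. Maximality follows from one loop invariant: the algorithm never discards a state at which a safe closed loop enters a mode. The printed formulation needs two small corrections, one for zero preview times and one in the holding-time inequality. Two three-state examples show that neither can be omitted.

## I. Introduction

A vehicle that sees a slope ahead can prepare for it, and can therefore be kept safe from more initial states than one that only reacts. Liu and Ozay [1] model such advance information by a *preview automaton*, which specifies the possible mode switches, how long each mode must last, and how early each switch is announced. Their main result [1, Theorem 2] is that a certain iteration on sets returns the maximal winning set whenever it terminates.

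The proof in [1] has four parts. A simulation between two automata reduces each interval of preview times to its lower endpoint. The update operator is shown to be monotone. The maximal winning set is identified with the greatest fixed point of this operator, by restarting the problem at each switch and working backward through the possible preview times. Finally, four inductions control the doubly indexed iterates. A product with a clock automaton is also mentioned in [1]. A proof along that route would have to construct the product, translate runs and controllers, and match the invariant set of the product with the nested iteration of the algorithm. We know of no other proof.

Our proof needs no reduction, product, restart principle or convergence analysis. We fix one safe controller and follow its reachable sets forward. Appending a preview to a preview sequence does not change what has been reached so far. This gives a single chain of inclusions, (6) below, from which maximality follows. An explicit controller shows that the output is winning. The theorem is proved in the generality of [1], for nonblocking dynamics and with the two necessary corrections stated in Remarks 1 and 2. The reduction to lower endpoints and the fixed-point characterization become corollaries.

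Several ingredients are borrowed. The backward recursion for a tube of constraints is due to Bertsekas and Rhodes [2]. It is classical that the states visited under a safe controller form a controlled invariant set; see [3] for the infinite-horizon theory. Families of sets indexed by the nodes of a switching graph, and their construction by forward reachability, appear in [4] for systems without control. Danielson, Bridgeman and Di Cairano [5] give necessary and sufficient conditions for safety under dwell-time constraints without preview. The controller in our Lemma 1 is the one sketched in [1], combined with the idea from [1, Theorem 1] of setting an early preview aside until it is needed. What we add is the maximality argument and the resulting shorter proof.

Section II fixes the model, and Section III states the algorithm and proves the theorem from two lemmas. Section IV justifies the two corrections, and Section V concludes. The Appendix proves both lemmas from the definitions.

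*Notation:* $\mathbb N=\{0,1,2,\dots\}$, and intervals of times consist of integers. For tuples of sets, $V\subseteq W$ means $V_i\subseteq W_i$ for every $i$. The $l$-fold iterate of a map $P$ is $P^l$, with $P^0$ the identity.

## II. Problem Setup

Let $Q$ be a finite set of modes, and let $X$ and $U$ be nonempty sets of states and inputs. The system is

$$x(t+1)\in f_{\sigma(t)}(x(t),u(t)),\qquad t\in\mathbb N, \tag{1}$$

where the environment chooses the mode $\sigma(t)\in Q$. We assume that the dynamics are *nonblocking*: each $f_i(x,u)$ is a nonempty subset of $X$. This is implicit in [1], where runs are infinite. Without it, an unsafe state with no successor would be vacuously winning.

### A. Preview Automaton

**Definition 1.** A *preview automaton* $G=(Q,E,T,H)$ has a set $E\subseteq Q\times Q$ of edges without self-loops. Each edge carries a nonempty, possibly unbounded interval $T(i,j)\subseteq\mathbb N$ of preview times. Each mode carries a least holding time $H_i\in\{1,2,\dots,\infty\}$. A mode with $H_i=\infty$ is a *sink*, and every other mode has an outgoing edge. We write $\delta_{ij}=\min T(i,j)$.

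A *preview* $(t,\tau,j)$ is issued at time $t$ and announces a switch to mode $j$ at time $t+\tau$.

**Definition 2.** Let $\pi=\{(t_k,\tau_k,d_k)\}_{k=1}^{N}$, $0\le N\le\infty$, be a sequence of previews, and let $d_0$ be the initial mode. Put $s_0=0$ and $s_k=t_k+\tau_k$. The sequence is *valid* if each of its previews satisfies

$$(d_{k-1},d_k)\in E,\qquad \tau_k\in T(d_{k-1},d_k),\qquad t_k\ge s_{k-1},\qquad s_k-s_{k-1}\ge H_{d_{k-1}}. \tag{2}$$

It then determines the mode $\sigma(t)=d_k$ on $[s_k,s_{k+1})$, where $s_{N+1}=\infty$ if $N$ is finite. We call this interval a *visit* to $d_k$, and $t-s_k$ the *age* of the visit at time $t$.

*Remark 1 (first correction).* The last condition in (2) says that a visit to $i$ lasts at least $H_i$ steps. This is the meaning of $H_i$ in the prose, algorithm and proofs of [1]. The inequality printed in [1, Definition 2] demands $H_i+1$ steps. Our results cover that convention too, provided the algorithm is given $H_i+1$ in place of $H_i$.

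### B. Problem Statement

A *controller* chooses $u(t)$ as a function of the modes and states up to time $t$ and the previews issued up to and including time $t$. A *run* of the closed loop is an infinite solution of (1) under this controller and some valid sequence. Given safe sets $S=\{S_i\}_{i\in Q}$ in $X$, a run is *safe* if $x(t)\in S_{\sigma(t)}$ for all $t$.

**Definition 3.** A tuple $W=\{W_i\}_{i\in Q}$ is a *winning set* if, for each $i$, some controller makes all runs from $\{i\}\times W_i$ safe. It is the *maximal winning set* if, in addition, $x_0\in W_q$ whenever some controller makes all runs from $(q,x_0)$ safe.

**Problem 1.** Compute the maximal winning set from the dynamics, $G$ and $S$.

## III. Maximal Winning Set Computation

For $V\subseteq X$, define

$$\mathrm{Pre}_i(V)=\{x\in X:\ f_i(x,u)\subseteq V\text{ for some }u\in U\},\qquad P_i(V)=S_i\cap \mathrm{Pre}_i(V).$$

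Both maps preserve inclusion. Hence the union of all sets $A$ with $A\subseteq K\cap\mathrm{Pre}_i(A)$ is again such a set. It is the maximal controlled invariant subset of $K$, denoted $\mathrm{Inv}_i(K)$.

Given a tuple $W$, a mode $i$ and an age $a\in\mathbb N$, let

$$K_i(a)=S_i\ \cap \bigcap_{j:\ (i,j)\in E,\ a+\delta_{ij}\ge H_i} P_i^{\delta_{ij}}(W_j), \tag{3}$$

where an empty intersection is $X$. These are the safe states that are ready for every switch that can be announced at age $a$ with the least possible notice. Put $n_i=0$ for a sink, and $n_i=\max\{0,\,H_i-\min_j\delta_{ij}\}$ otherwise. Then $K_i(a)=K_i(n_i)$ for all $a\ge n_i$. Define

$$D_i(a)=\begin{cases}\mathrm{Inv}_i(K_i(n_i)), & a\ge n_i,\\ K_i(a)\cap\mathrm{Pre}_i(D_i(a+1)), & a<n_i,\end{cases}\qquad\quad F_i(W)=D_i(0), \tag{4}$$

and write $F(W)=\{F_i(W)\}_{i\in Q}$. In both cases of (4),

$$D_i(a)\subseteq K_i(a)\cap \mathrm{Pre}_i(D_i(a+1)). \tag{5}$$

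For a sink, $F_i(W)=\mathrm{Inv}_i(S_i)$ does not depend on $W$.

**Algorithm 1** (Liu and Ozay [1]).

1. Set $W\leftarrow S$, and $V_i\leftarrow\emptyset$ for all $i$.
2. For each sink $i$, set $W_i\leftarrow F_i(W)$.
3. While $W\ne V$: set $V\leftarrow W$, and then set $W_i\leftarrow F_i(W)$ for each non-sink $i$ in turn.
4. Return $W$.

*Remark 2 (second correction).* For a non-sink, $F_i$ is the operator $InvPre$ of [1, Algorithm 2], indexed by age. That algorithm assumes $m:=\min_j\delta_{ij}\le H_i$, computes

$$C_m=\mathrm{Inv}_i\Big(\bigcap_j P_i^{\delta_{ij}}(W_j)\Big),\qquad C_k=P_i(C_{k-1})\cap\bigcap_{j:\ \delta_{ij}\ge k}P_i^{\delta_{ij}}(W_j)\quad(m<k\le H_i),$$

with $j$ ranging over the successors of $i$, and returns $C_{H_i}$. The substitution $a=H_i-k$ turns this into (4), except that we intersect the argument of $\mathrm{Inv}_i$ with $S_i$. This changes nothing in Algorithm 1 if some edge out of $i$ has $\delta_{ij}\ge1$, or if all safe sets coincide. In general it is necessary (Section IV-A). We do not need the assumption $m\le H_i$.

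Each half of the theorem rests on one lemma, proved in the Appendix.

**Lemma 1.** *If $W\subseteq F(W)$, then $W$ is a winning set.*

**Lemma 2.** *Suppose that some controller makes all runs from $(q,x_0)$ safe. Then there is a tuple $Z\subseteq S$ with $x_0\in Z_q$ such that $Z\subseteq W$ implies $Z\subseteq F(W)$.*

The set $Z_i$ consists of the states at which this closed loop enters mode $i$. A small computation shows how (3) and (4) work.

**Example 1.** Let $X=\mathbb R$, $U=[-1,1]$ and $f_i(x,u)=\{x+u\}$ for $i=1,2,3$. Mode 1 has $S_1=\mathbb R$ and $H_1=3$. It has edges to the sinks 2 and 3, with $S_2=\{-1\}$, $S_3=\{3\}$, $\delta_{12}=1$ and $\delta_{13}=3$. The sinks keep their safe sets, so $P_1(W_2)=[-2,0]$ and $P_1^3(W_3)=[0,6]$. The first set enters (3) only from age 2 on. Thus $K_1(0)=K_1(1)=[0,6]$ and $K_1(2)=\{0\}$. Then $D_1(2)=\{0\}$ and $D_1(1)=[0,1]$, and the algorithm returns $W_1=D_1(0)=[0,2]$. ∎

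We now prove [1, Theorem 2], corrected as in Remarks 1 and 2.

**Theorem 1.** *Consider any nonblocking system (1), preview automaton $G$ and safe sets $S$. If Algorithm 1 terminates, its output is the maximal winning set.*

*Proof.* At termination, either all $W_i$ are empty or the last pass of step 3 changed nothing. In both cases $W\subseteq F(W)$, so $W$ is winning by Lemma 1.

Suppose that some controller makes all runs from $(q,x_0)$ safe, and take $Z$ from Lemma 2. The inclusion $Z\subseteq W$ holds after step 1 and is preserved by every assignment $W_i\leftarrow F_i(W)$. Hence the output satisfies $x_0\in Z_q\subseteq W_q$. ∎

The same lemmas give the other results of [1], none of which was used above. Parts (a) and (b) below correspond to [1, Lemma 2] and [1, Theorem 1].

**Corollary 1.** *In the setting of Theorem 1, without assuming termination:*

*(a) the maximal winning set is the greatest fixed point of $F$;*

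*(b) the winning sets do not change if each $T(i,j)$ is replaced by $\{\delta_{ij}\}$;*

*(c) the sets $W_i$ never grow during Algorithm 1, so it terminates when $X$ is finite.*

*Proof.* All operations in (3) and (4) preserve inclusion, so $F$ does. By the Knaster–Tarski theorem [6], such a map has a greatest fixed point $W^*$, equal to the union of all $W$ with $W\subseteq F(W)$. It is winning by Lemma 1. Each $Z$ from Lemma 2 satisfies $Z\subseteq F(Z)$ and so lies in $W^*$. This proves (a).

The winning sets are exactly the tuples contained in $W^*$, and $F$ depends on $T$ only through the $\delta_{ij}$. This proves (b).

For (c), the inclusion $F(W)\subseteq W$ holds after step 1. If it holds before an assignment, the new tuple $W'$ satisfies $F(W)\subseteq W'\subseteq W$. Hence $F(W')\subseteq F(W)\subseteq W'$, and the inclusion persists. ∎

## IV. Case Studies

The following examples show that the theorem fails if either correction is omitted. Both have $X=\{0,1,2\}$, a single input, and

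$$f_1(x)=\{\min(x+1,2)\},\qquad f_2(x)=\{x\},\qquad E=\{(1,2)\},\qquad H_1=1,\quad H_2=\infty.$$

### A. Zero Preview Time

Let $T(1,2)=\{0\}$, $S_1=\{0,1\}$ and $S_2=X$. Then $W_2=X$. The recursion printed in [1] gives $C_0=\mathrm{Inv}_1(X)=X$ and returns $W_1=P_1(X)=\{0,1\}$. However, if the switch occurs at time 3, every run from mode 1 has $x(2)=2\notin S_1$ while still in mode 1. So no state is winning for mode 1. Formula (4) gives the right answer, since $D_1(1)=\mathrm{Inv}_1(\{0,1\})=\emptyset$.

### B. Least Holding Time

Let $T(1,2)=\{1\}$, $S_1=X$ and $S_2=\{2\}$. Both versions of the recursion return $W_1=\{1,2\}$. This is correct under (2), because a run from state 0 is unsafe if the switch occurs at time 1. The inequality printed in [1, Definition 2] forbids a switch before time 2, by which time every run has reached state 2. Under that inequality, state 0 is also winning and the output is not maximal.

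## V. Conclusions and Future Work

For nonblocking systems, and with two necessary corrections, we proved that the algorithm of Liu and Ozay returns the maximal winning set whenever it terminates. The proof consists of one explicit controller and one loop invariant. By the invariant, every iterate contains the maximal winning set even if the algorithm runs forever. We have not addressed when the intersection of infinitely many iterates is itself winning.

## Appendix

*Proof of Lemma 1.* At age $a$ of a visit to $i$, the controller selects a target as follows.

- If the next switch has been announced, leads to $j$, and is $l$ steps away with $1\le l\le\delta_{ij}$, the target is $P_i^{l-1}(W_j)$.
- Otherwise the target is $D_i(a+1)$.

It applies an input $u$ with $f_i(x,u)$ contained in the target if there is one, and any input if there is none.

Consider a visit to $i$ that begins at time $s$ with $x(s)\in W_i\subseteq D_i(0)$. By induction over visits, it suffices to show that the state stays in $S_i$ during this visit, and that the next visit, if any, begins in the corresponding set $W_j$.

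As long as the second rule is in use, (5) keeps $x(s+a)\in D_i(a)\subseteq S_i$. This settles a visit that never ends. Otherwise, let the visit end with a switch to $j$ at time $s'$, and put $b=s'-s-\delta_{ij}$. By (2), this switch is announced at a time in $[s,s+b]$, and $b+\delta_{ij}\ge H_i$. So the second rule is used exactly at the ages below $b$, and

$$x(s+b)\in D_i(b)\subseteq K_i(b)\subseteq P_i^{\delta_{ij}}(W_j).$$

The first rule then gives $x(s'-l)\in P_i^l(W_j)$ for $l=\delta_{ij},\dots,0$. These sets lie in $S_i$ for $l\ge1$, and $l=0$ gives $x(s')\in W_j$. ∎

*Proof of Lemma 2.* Fix the controller. For a valid sequence $\pi$ with initial mode $q$, let $R_\pi(t)$ be the set of values of $x(t)$ on runs from $(q,x_0)$ under $\pi$. These sets have two properties.

- *Causality:* $R_\pi(t)$ depends only on the previews issued strictly before $t$, because later ones affect no mode or input before $t$.
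- *Safety:* if $\pi$ has mode $i$ at time $t$, then $R_\pi(t)\subseteq P_i(R_\pi(t+1))$. Indeed, on any such run $x(t)\in S_i$. Since the system is nonblocking, every point of $f_i(x(t),u(t))$ is the next state of some run under $\pi$.

Let $Z_i$ be the union of the sets $R_\pi(s)$ over all finite valid $\pi$ whose last visit is to $i$, where $s$ is the time at which that visit begins. The empty sequence gives $x_0\in Z_q$, and safety gives $Z\subseteq S$.

Suppose $Z\subseteq W$. Fix such $\pi$, $i$ and $s$, and put $Y(a)=R_\pi(s+a)$. We must show that $Y(0)\subseteq D_i(0)$.

Let $(i,j)\in E$ and $a\in\mathbb N$ satisfy $a+\delta_{ij}\ge H_i$. Appending the preview $(s+a,\delta_{ij},j)$ to $\pi$ gives a valid sequence $\pi'$, which stays in mode $i$ from time $s$ until it enters $j$ at time $s+a+\delta_{ij}$. Using causality, then safety $\delta_{ij}$ times, and then $Z_j\subseteq W_j$, we get

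$$Y(a)=R_{\pi'}(s+a)\subseteq P_i^{\delta_{ij}}\big(R_{\pi'}(s+a+\delta_{ij})\big)\subseteq P_i^{\delta_{ij}}(W_j). \tag{6}$$

Together with safety for $\pi$ itself, this yields

$$Y(a)\subseteq K_i(a)\cap\mathrm{Pre}_i(Y(a+1))\qquad\text{for all }a\in\mathbb N. \tag{7}$$

By (7), the set $A=\bigcup_{a\ge n_i}Y(a)$ satisfies $A\subseteq K_i(n_i)\cap\mathrm{Pre}_i(A)$. Hence $Y(n_i)\subseteq A\subseteq D_i(n_i)$. Comparing (7) with (4) for $a=n_i-1,\dots,0$ gives $Y(0)\subseteq D_i(0)=F_i(W)$. ∎
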